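\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\bigO}{\mathcal O}
\newcommand{\id}{\operatorname{id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Time-Invariant Acceleration for Nonconvex-Nonconcave Problems\\ via Interpolation at Random Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

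\begin{document}
\maketitle

\begin{abstract}
Pethick, Xie and Cevher showed that an explicit, time-invariant method without anchoring solves Lipschitz $\rho$-comonotone inclusions at a last iterate rate of $\bigO(1/K)$ in the squared residual, using $\bigO(\log K)$ oracle calls per iteration. We improve the rate to $K^{-2+o(1)}$ and the cost per iteration to $\bigO(1)$, both in expectation. The result holds at every iteration $K$, for all $\rho>-1/L$, and with constraints or regularizers. The method is Lookahead with a number of inner steps drawn independently from one fixed heavy-tailed distribution of finite mean. It has no anchor, momentum or parameter schedule, so its iterates form a time-homogeneous Markov chain. Randomization thus overcomes the $\Omega(1/K)$ barrier for deterministic time-invariant linear schemes. A small constant interpolation weight already gives the rate $K^{-2+\varepsilon}$. We also prove that within this family heavy tails are necessary and the $o(1)$ cannot be removed. Under an error bound with constant $\chi$, the same method halves the expected squared distance to the solutions every $\chi^{1+o(1)}$ iterations without knowing $\chi$.
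\end{abstract}

\section{Introduction}\label{sec:intro}

Minimax problems are commonly solved by repeating one update rule and returning the last iterate. Cohypomonotone problems are a standard model for studying this practice beyond the convex-concave case, because their vector fields may point away from the solutions. \citet{pethick2023stable} showed that linear interpolation stabilizes such problems. Their relaxed approximate proximal point method (RAPP) is explicit, and it computes each iterate from the previous one by a time-invariant rule. Its last iterate has squared residual $\bigO(1/K)$ on $\rho$-comonotone problems with $\rho>-1/(2L)$. An idea of \citet{alacaoglu2024} extends the range to $\rho>-1/L$.

The faster rate $\bigO(1/K^2)$ is available from Halpern-type methods \citep{yoon2021,lee2021,cai2022,alacaoglu2024}. These pull every iterate towards the initial point, the \emph{anchor}, with a weight that depends on the iteration number. A theorem of \citet[Thm.~9]{golowich2020} suggests that some dependence on time is unavoidable. It concerns consistent 1-SCLI schemes, which apply one fixed polynomial of degree at most $n$ in the operator at each iteration. On bilinear games with initial distance $D$, their worst-case squared residual is at least $L^2D^2/(20Kn^2)$. In particular, the rate of RAPP is tight up to logarithms. That theorem does not cover an update which is random but has the same distribution at every iteration. We therefore ask:
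\begin{center}
\emph{Can a time-invariant scheme without anchoring attain the accelerated exponent?}
\end{center}
We show that it can. The scheme takes $\tau$ steps of a base optimizer and then interpolates with the point where these steps began, as in Lookahead \citep{zhang2019}. The \emph{period} $\tau$ is drawn afresh at each iteration from a distribution with finite mean and infinite variance.

\begin{table}[t]
\centering\small
\caption{Last iterate guarantees for Lipschitz $\rho$-comonotone problems. Dependence on $\rho$, $L$ and the initial distance is suppressed. In the last two rows, cost and rate are in expectation.}\label{tbl:overview}
\smallskip
\begin{tabular}{lccccc}
\toprule
Method & $\rho L>$ & Constraints & \shortstack{Time-invariant,\\ no anchor} & \shortstack{Calls per\\ iteration} & \shortstack{Squared\\ residual}\\
\midrule
Anchored EG \citep{cai2022} & $-1/2$ & yes & no & $\bigO(1)$ & $K^{-2}$\\
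Halpern \citep{alacaoglu2024} & $-1$ & yes & no & $\bigO(\log K)$ & $K^{-2}$\\
\midrule
EG \citep{gorbunov2023} & $-1/8$ & no & yes & $\bigO(1)$ & $K^{-1}$\\
RAPP \citep{pethick2023stable} & $-1$ & yes & yes & $\bigO(\log K)$ & $K^{-1}$\\
\midrule
\textbf{Theorem~\ref{thm:main}} & $-1$ & yes & yes & $\bigO(1)$ & $K^{-2+o(1)}$\\
\textbf{Theorem~\ref{thm:constant}} (constant weight) & $-1$ & yes & yes & $\bigO(1)$ & $K^{-2+\varepsilon}$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows (see also Table~\ref{tbl:overview}).
\begin{enumerate}
\item We give an explicit time-invariant method whose last iterate has expected squared residual $K^{-2}\exp(\bigO(\log^{2/3}K))$ for every $\rho>-1/L$ (Theorem~\ref{thm:main}). Its parameters do not depend on $K$. The expected number of oracle calls needed for residual $\epsilon$ is $\epsilon^{-1-o(1)}$, compared with $\bigO(\epsilon^{-2}\log(1/\epsilon))$ for RAPP.
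\item Under an error bound, time-invariance turns this guarantee into an accelerated linear rate with no restarts or tuning (Corollary~\ref{cor:linear}).
\item For Lookahead with a small constant weight and periods of tail index $a\in(1,2)$, we prove the rate $K^{-2/a+\varepsilon}$ (Theorem~\ref{thm:constant}). The base optimizer may be extragradient (EG) or CEG+, each in its own range of $\rho$.
\item We prove corresponding lower bounds for Lookahead with random periods (Theorem~\ref{thm:lower}). Finite variance rules out acceleration, tail index $a$ limits the rate to $K^{-2/a}$, and finite mean rules out $\bigO(K^{-2})$.
\end{enumerate}
All proofs are in the appendix.

\section{Related work}\label{sec:related}

\paragraph{Lookahead.}
The algorithm is due to \citet{zhang2019} and was brought to minimax problems by \citet{chavdarova2021}. \citet{pethick2023stable} viewed it as a Krasnosel'ski\u{\i}--Mann iteration, a viewpoint that we adopt. For an arbitrary fixed period they proved convergence without a rate when the base optimizer is EG or CEG+. \citet{sanyal2026} select the hyperparameters from the frequencies of the game and bound the gap of the averaged iterate.

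\paragraph{Cohypomonotone problems.}
The properties of the resolvent that we use come from \citet{bauschke2021}, and \citet{alacaoglu2024} first used them to obtain first-order complexity bounds for all $\rho>-1/L$. Our base optimizer is assembled from known parts. It combines the inner loop of RAPP, which goes back to \citet{nemirovski2004}, with the correction of \citet{tseng2000}. The result is a proximal step with relative error in the spirit of \citet{solodov1999}. It contains EG+ \citep{diakonikolas2021} and CEG+ \citep{pethick2022} as special cases. Multiple extrapolation steps were also used by \citet{fan2024} to enlarge the range of $\rho$.

\paragraph{Acceleration without anchoring.}
The closest work in spirit is that of \citet{wu2026}. For unconstrained biaffine problems they accelerate EG with stepsize schedules derived from a power law, and reach residual $K^{-1+\varepsilon}$ at every $K$. We keep the stepsize constant, place the heavy tail on the period, and treat nonlinear, nonmonotone and constrained problems. In minimization, \citet{altschuler2024} accelerate gradient descent on separable functions with i.i.d.\ stepsizes.

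\paragraph{Averages of powers.}
For a power-bounded \emph{linear} operator $T$, heavy-tailed averages $\sum_np_nT^n$ are known to have better asymptotic regularity than $T$ \citep{dungey2011}. Our operators are nonlinear, inexact and sampled, so we argue differently. We measure progress by a Peetre $K$-functional, of the kind that \citet{brezis1973} associated with monotone operators. We then improve the estimate one scale at a time by comparison with a more regular sequence, a strategy borrowed from Campanato's method in regularity theory.

\section{Setup}\label{sec:setup}

We seek $z\in\R^d$ such that
\begin{equation}\label{eq:problem}
0\in Sz:=Az+Fz .
\end{equation}
The stationarity conditions of $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\phi(x,y)$ over closed convex sets have this form, with $F=(\nabla_x\phi,-\nabla_y\phi)$ and $A$ the normal cone of $\mathcal X\times\mathcal Y$. An \emph{oracle call} is one evaluation of $F$ and one of the resolvent $J_{\gamma A}:=(\id+\gamma A)^{-1}$.

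\begin{assumption}\label{ass:S}
The solution set $\zer S$ of \eqref{eq:problem} is nonempty, and
\begin{enumerate}
\item[(i)] $A:\R^d\rightrightarrows\R^d$ is maximally monotone;
\item[(ii)] $F:\R^d\to\R^d$ is $L$-Lipschitz with $L>0$;
\item[(iii)] $S$ is $\rho$-comonotone with $\rho\in(-1/L,0]$, that is,
$\ip{v-v'}{z-z'}\ge\rho\|v-v'\|^2$ whenever $v\in Sz$ and $v'\in Sz'$.
\end{enumerate}
\end{assumption}

A positive $\rho$ can always be replaced by $0$. Throughout, we fix
\[
\gamma\in(-\rho,1/L),\qquad \alpha:=1+\rho/\gamma\in(0,1].
\]
For each $z$, the map $u\mapsto J_{\gamma A}(z-\gamma Fu)$ is a $\gamma L$-contraction, and its fixed point is $J_{\gamma S}(z)$. Hence the \emph{residual}
\[
Rz:=z-J_{\gamma S}(z)
\]
is single-valued, is defined everywhere, and vanishes exactly on $\zer S$. Since $Rz\in\gamma S(J_{\gamma S}(z))$, condition (iii) gives $\ip{Rz-Rz'}{z-z'}\ge\alpha\|Rz-Rz'\|^2$. Consequently $\id-\eta R$ is nonexpansive for all $\eta\in(0,2\alpha]$.

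\section{Krasnosel'ski\u{\i}--Mann iterations with random periods}\label{sec:km}

In this section $T:\R^d\to\R^d$ is any nonexpansive map and $G:=\id-T$. Explicit optimizers such as EG need not be nonexpansive, so we ask only that the base optimizer $\B$ stays close to the slowly moving orbits of $T$.

\begin{definition}\label{def:track}
A map $\B:\R^d\to\R^d$ \emph{tracks} $T$ with constant $\kappa\ge0$ if
\begin{equation}\label{eq:track}
\|\B x-Ty\|^2\le\|x-y\|^2+\kappa\|Gy\|^2\qquad\forall x,y\in\R^d .
\end{equation}
\end{definition}

Let $\tau,\tau_0,\tau_1,\dots$ be i.i.d.\ positive integers with $\Prob(\tau=n)=p_n$, and let $\lambda_n$ be the weight used after a period of length $n$. \emph{Randomized Lookahead} is the iteration
\begin{equation}\label{eq:RLA}\tag{RLA}
z^{k+1}=(1-\lambda_{\tau_k})\,z^k+\lambda_{\tau_k}\,\B^{\tau_k}z^k ,
\end{equation}
where $\B^n$ is the $n$-fold composition and $z^0$ is deterministic. Taking $y=z^\star\in\fix T$ in \eqref{eq:track} shows that every realization satisfies
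\begin{equation}\label{eq:fejer}
\|z^{k+1}-z^\star\|\le\|z^k-z^\star\|.
\end{equation}

To see why long periods help, let $\B=T$ be a planar rotation by a small angle $\theta$, and let $\lambda_n\equiv\lambda$. One iteration multiplies $\E\|z^k\|^2$ by $1-2\lambda(1-\lambda)\E[1-\cos\tau\theta]$. The decrease is of order $\theta^2$ for bounded $\tau$, but of order $\theta^a$ when $p_n\propto n^{-1-a}$ with $a\in(1,2)$. For nonlinear $T$ there is an opposing effect: interpolating between distant points of an orbit can increase the residual. The analysis must show that the shorter periods which follow repair this increase before iteration $K$.

\begin{assumption}\label{ass:law}
We have $p_n>0$ and $\lambda_n\in(0,\frac12]$ for all $n\ge1$. The sequence $\omega_n:=p_n\lambda_n$ is nonincreasing, and $\mu:=\omega_1^{-1}\sum_{n\ge1}n\omega_n<\infty$.
\end{assumption}

For an integer scale $t\ge1$ and a real threshold $N\ge t$, define
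\begin{gather*}
h_t(z):=\inf_{y\in\R^d}\Big\{\frac{\|z-y\|}{t}+\|Gy\|\Big\},\qquad
W(t):=\frac1{t\,\omega_t},\\
\nu(t,N):=\sum_{n\le N}p_n\Big(\frac{\lambda_nn}{t}\Big)^2+\sum_{n>N}p_n\Big(1+\frac{\lambda_nn}{t}\Big).
\end{gather*}
The function $h_t$ is a residual at scale $t$. Choosing $y=z^\star$, and using that $G$ is $2$-Lipschitz, we get respectively
\begin{equation}\label{eq:h}
h_t(z)\le\|z-z^\star\|/t\quad(z^\star\in\fix T),\qquad \|Gz\|\le2t\,h_t(z).
\end{equation}
So $h_t(z^0)$ is small for large $t$, and our task is to carry this information down to a bounded scale. Informally, $W(t)$ is the number of iterations needed to damp oscillations at scale $t$, and $\nu(t,N)$ is the rate at which the random periods disturb that scale. The following key lemma says that, when the disturbance is slow, the scale can be reduced by a large factor at a cost that does not depend on this factor.

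\begin{lemma}[Change of scale]\label{lm:scale}
Suppose that $\B$ tracks $T$ with constant $\kappa$ and that Assumption~\ref{ass:law} holds. Let $t\ge t'\ge\max\{1,\kappa\}$ and $K\ge1$ be integers, let $N\ge t$, and assume
\begin{equation}\label{eq:window}
K\nu(t,N)\le\frac1{16\mu^2},\qquad K\kappa\mu\le t^2 .
\end{equation}
Then, for every $z^0$ and every nonempty $I\subseteq\{0,\dots,K-1\}$, the iterates of \eqref{eq:RLA} satisfy
\[
\frac1{|I|}\sum_{k\in I}\E\big[h_{t'}(z^k)^2\big]\le2^{16}\mu^2\Big(1+\frac{(t/t')^2\,W(t')}{|I|}\Big)h_t(z^0)^2 .
\]
\end{lemma}

The lemma bounds an average over iterations. We obtain a bound on the last iterate by applying it on shorter and shorter windows approaching $K$.

\begin{thm}[Last iterate of RLA]\label{thm:master}
Suppose that $\B$ tracks $T$ with constant $\kappa$ and that Assumption~\ref{ass:law} holds. Let $(t_j)_{j\ge0}$ be a nondecreasing unbounded sequence of positive integers, let $N_j\ge t_j$, and put
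\[
M_j:=\big\lceil(t_j/t_{j-1})^2\,W(t_{j-1})\big\rceil,\qquad\Lambda:=2^{18}\mu^2 .
\]
Assume that $M_{j+1}/t_j^2\to0$ and that, for all large $j$,
\begin{equation}\label{eq:scales}
M_j\ge2M_{j-1},\qquad M_{j+1}\,\nu(t_j,N_j)\le\frac1{16\mu^2}.
\end{equation}
Then there are $j_0$ and $C_0$, depending only on $\kappa$ and the sequences $(p_n),(\lambda_n),(t_j),(N_j)$, such that for every $z^0$,
\begin{equation}\label{eq:master}
\E\|Gz^K\|^2\le C_0\,\Lambda^j\,h_{t_j}(z^0)^2\qquad\text{whenever } j\ge j_0\text{ and }M_j\le K\le M_{j+1}.
\end{equation}
\end{thm}

\section{Tracking the resolvent}\label{sec:base}

RAPP approximates $J_{\gamma S}$ to an accuracy that depends on $K$, which is the source of its logarithmic cost. Tracking needs only a fixed relative accuracy, provided that the step is taken along an exact element of $S$. For an integer $m\ge1$ and $\eta>0$, define
\begin{equation}\label{eq:base}
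\begin{aligned}
u^0&=x,\qquad u^{i+1}=J_{\gamma A}(x-\gamma Fu^i)\quad(i=0,\dots,m-1),\\
Vx&=x-u^m+\gamma(Fu^m-Fu^{m-1}),\\
\B x&=x-\eta\,Vx .
\end{aligned}
\end{equation}
One evaluation of $\B$ takes $m+1$ oracle calls, and $Vx\in\gamma Su^m$. For $A\equiv0$, the map $\B$ is one RAPP step with $m+1$ inner iterations. For $m=1$ it is CEG+. If also $\eta=1$, it is Tseng's method, which equals EG when $A\equiv0$.

\begin{lemma}\label{lm:base}
Suppose that Assumption~\ref{ass:S} holds. The map $\B$ in \eqref{eq:base} tracks the nonexpansive map $T=\id-\eta R$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\eta=\alpha$ and $(\gamma L)^m\le\alpha/11$. Here $\kappa=1/8$, and moreover $\|Vx\|\le2\|Rx\|$ for all $x$.
\item[(ii)] $m=1$ and $0<\eta\le1+2\rho/\gamma$. Here $\kappa=\gamma^2L^2/\big(\eta(1-\gamma^2L^2)\big)$.
\end{enumerate}
\end{lemma}

\section{Accelerated last iterate under cohypomonotonicity}\label{sec:main}

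We choose periods whose mean is only just finite, and let the weight decrease slowly with the period. With $\ell(x):=(\log x)^{2/3}$ for $x\ge1$, set
\begin{equation}\label{eq:law}
p_n=\frac{e^{-\ell(n)}}{Zn^2},\qquad\lambda_n=\frac{e^{-\ell(n)}}2,\qquad Z:=\sum_{n\ge1}\frac{e^{-\ell(n)}}{n^2}.
\end{equation}
These choices depend on neither the problem nor the iteration number.

\begin{algo}[Heavy-tailed Lookahead]\label{alg:main}\normalfont
Given $z^0\in\R^d$ and $\gamma\in(-\rho,1/L)$, let $\B$ be the map \eqref{eq:base} with
\[
\eta=\alpha,\qquad m=\Big\lceil\frac{\log(11/\alpha)}{\log(1/(\gamma L))}\Big\rceil .
\]
For $k=0,1,\dots$, draw $\tau_k$ independently from the distribution $(p_n)$ in \eqref{eq:law} and set
\[
z^{k+1}=(1-\lambda_{\tau_k})z^k+\lambda_{\tau_k}\B^{\tau_k}z^k .
\]
\end{algo}

\begin{thm}[Main result]\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption~\ref{ass:S}, the iterates of Algorithm~\ref{alg:main} satisfy, for all $K\ge1$ and all $z^\star\in\zer S$,
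\[
\E\|J_{\gamma S}(z^K)-z^K\|^2\le\frac{C\exp\big(C(\log K)^{2/3}\big)}{(1+\rho/\gamma)^2}\cdot\frac{\|z^0-z^\star\|^2}{K^2}.
\]
Each iteration uses at most $3(m+1)$ oracle calls in expectation.
\end{thm}

\begin{remark}
\citet[Cor.~6.4]{pethick2023stable} bound the same squared residual by $\bigO(1/K)$, with an inner loop whose length grows with $K$. Their bound does not depend on $\rho$ in the range $\rho>-\gamma/2$. The same is true here, since in that range the algorithm can be run with $\alpha=1/2$. By Lemma~\ref{lm:base}(i), the point $u^m$ computed from $x=z^K$ satisfies $\dist(0,Su^m)\le2\|Rz^K\|/\gamma$. The rate therefore also holds for this stationarity measure, at a feasible point.
\end{remark}

Since the update has the same distribution at every iteration, Theorem~\ref{thm:main} can be applied from any iterate onwards. This gives the effect of restarting without changing the algorithm.

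\begin{cor}[Linear rate]\label{cor:linear}
In the setting of Theorem~\ref{thm:main}, suppose that for some $\chi\ge1$ and $z^\star\in\zer S$ we have $\dist(z,\zer S)\le\chi\|Rz\|$ whenever $\|z-z^\star\|\le\|z^0-z^\star\|$. Then
\[
\E\big[\dist(z^K,\zer S)^2\big]\le2^{-\lfloor K/K_0\rfloor}\dist(z^0,\zer S)^2\qquad\forall K\ge0,
\]
where $K_0$ depends only on $\chi/\alpha$, and $K_0=(\chi/\alpha)^{1+o(1)}$ as $\chi/\alpha\to\infty$.
\end{cor}

The same argument applied to a rate of $\bigO(1/K)$ gives $K_0$ of order $\chi^2$.

\section{Constant weights and lower bounds for Lookahead}\label{sec:lookahead}

\paragraph{Constant weights.}
Lookahead is normally run with a single weight $\lambda$. Randomizing the period alone is enough for acceleration, provided that $\lambda$ is small.

\begin{thm}\label{thm:constant}
For every $a\in(1,2)$ and $\varepsilon>0$ there is $\bar\lambda=\bar\lambda(a,\varepsilon)\in(0,\frac12]$ with the following property. Suppose that Assumption~\ref{ass:S} holds and that $\B$ is as in either case of Lemma~\ref{lm:base}. Run \eqref{eq:RLA} with $p_n\propto n^{-1-a}$ and $\lambda_n\equiv\lambda\in(0,\bar\lambda]$. Then $\E\tau\le a/(a-1)$ and
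\[
\E\|Rz^K\|^2\le\frac{C\,\|z^0-z^\star\|^2}{\eta^2K^{2/a-\varepsilon}}\qquad\forall K\ge1,\ z^\star\in\zer S,
\]
where $C$ depends only on $a,\varepsilon,\lambda$ and $\kappa$.
\end{thm}

Taking $a$ close to $1$ gives any exponent below $2$. Case (ii) of Lemma~\ref{lm:base} covers the methods LA-EG and LA-CEG+ studied by \citet{pethick2023stable}, now run with a random period.

\paragraph{Lower bounds.}
Fix $L$, $\rho$, $\gamma$ and parameters $m,\eta$ as in either case of Lemma~\ref{lm:base}. For $\theta\in(0,L]$, the unconstrained game $\phi(x,y)=-\theta xy$ on $\R\times\R$ satisfies Assumption~\ref{ass:S} with $z^\star=0$. Let $\mathcal E_K$ be the supremum over these games of $\E\|Rz^K\|^2$, where $z^K$ is generated by \eqref{eq:RLA} from a point with $\|z^0\|=1$.

\begin{thm}\label{thm:lower}
For any distribution of $\tau$ and any weights $\lambda_n\in[0,1]$, the following hold.
\begin{enumerate}
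\item[(i)] If $\E\tau^2<\infty$, then $\liminf_{K\to\infty}K\,\mathcal E_K>0$.
\item[(ii)] If $\Prob(\tau\ge n)=\bigO(n^{-a})$ for some $a\in(1,2)$, then $\liminf_{K\to\infty}K^{2/a}\,\mathcal E_K>0$.
\item[(iii)] If $\E\tau<\infty$, then $K^2\,\mathcal E_K\to\infty$.
\end{enumerate}
\end{thm}

By (ii), the number $2/a$ in Theorem~\ref{thm:constant} cannot be increased. By (iii), no instance of this family with finite expected cost per iteration achieves Theorem~\ref{thm:main} with a constant in place of the subpolynomial factor.

\section{Conclusion \& limitations}

Interpolating at heavy-tailed random times doubles the last iterate exponent of RAPP while keeping the method explicit, time-invariant and free of anchoring. The guarantees hold in expectation over the periods and assume exact evaluations of $F$. Individual iterations can be long, and the constants in our proofs are far too large to predict practical performance. Anchored methods remain faster by a factor $K^{o(1)}$. Theorem~\ref{thm:lower} shows that some unbounded factor is necessary in our family, but we do not know its order. We also do not know whether Theorem~\ref{thm:constant} holds for the customary weight $\lambda=1/2$.

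\appendix

\section{Proofs for Section~\ref{sec:km} (Iterations with random periods)}

Write $G_n:=\id-T^n$. Nonexpansiveness of $T$ gives
\begin{equation}\label{eq:speed}
\|GT^ny\|\le\|Gy\|,\qquad\|G_ny\|\le n\|Gy\|.
\end{equation}
Applying \eqref{eq:track} $n$ times therefore yields
\begin{equation}\label{eq:trackn}
\|\B^nx-T^ny\|^2\le\|x-y\|^2+\kappa n\|Gy\|^2 .
\end{equation}
The map $G$ is monotone. For $t>0$ the equation $q+tGq=x$ has a unique solution $q=J_{tG}(x)$, namely the fixed point of the contraction $q\mapsto(x+tTq)/(1+t)$. Under Assumption~\ref{ass:law} we have $\mu\ge1$ and $\sum_np_n\lambda_nn=\mu\omega_1\le\mu$.

\subsection{Three estimates on orbits}

The first estimate says that the displacements along an orbit cannot cancel when they are added with nonincreasing weights.

\begin{lemma}\label{lm:cancel}
Under Assumption~\ref{ass:law}, for all $N\ge1$ and $y\in\R^d$,
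\[
\frac{\omega_1}2\|Gy\|\le\Big\|\sum_{n\le N}\omega_nG_ny\Big\|\le\mu\omega_1\|Gy\| .
\]
\end{lemma}
\begin{proof}
The upper bound follows from \eqref{eq:speed}. For the lower bound, the inequality $\|T^ny-Ty\|^2\le\|T^{n-1}y-y\|^2$ reads
\[
\|G_ny\|^2-2\ip{G_ny}{Gy}+\|Gy\|^2\le\|G_{n-1}y\|^2 .
\]
Summing over $n=1,\dots,r$ and using $G_0=0$ gives $\sum_{n=1}^r\ip{G_ny}{Gy}\ge\frac r2\|Gy\|^2\ge\frac12\|Gy\|^2$. Put $\tilde\omega_n=\omega_n$ for $n\le N$ and $\tilde\omega_n=0$ otherwise. This sequence is nonincreasing, so
\[
\sum_{n\le N}\omega_n\ip{G_ny}{Gy}=\sum_{r\ge1}(\tilde\omega_r-\tilde\omega_{r+1})\sum_{n=1}^r\ip{G_ny}{Gy}\ge\frac{\omega_1}2\|Gy\|^2 .
\]
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

The second estimate controls the effect of one long period. The bound on the squared residual is linear in $n$, which is why a finite mean will suffice.

\begin{lemma}\label{lm:jump}
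Let $y\in\R^d$, $\lambda\in[0,1]$, $n\ge1$, $t>0$ and $q=J_{tG}\big((1-\lambda)y+\lambda T^ny\big)$. Then
\[
\|Gq\|^2\le(1+4\lambda n/t)\,\|Gy\|^2 .
\]
\end{lemma}
\begin{proof}
Put $y'=T^ny$, $v=Gq$ and $s=\|Gy\|$. Then $q-y=-tv-\lambda(y-y')$ and $q-y'=-tv+(1-\lambda)(y-y')$. By monotonicity of $G$,
\begin{align*}
0&\le(1-\lambda)\ip{v-Gy}{q-y}+\lambda\ip{v-Gy'}{q-y'}\\
&=-t\|v\|^2+t\ip{(1-\lambda)Gy+\lambda Gy'}{v}+\lambda(1-\lambda)\ip{Gy-Gy'}{y-y'}\\
&\le-t\|v\|^2+ts\|v\|+2\lambda ns^2,
\end{align*}
where the last line uses \eqref{eq:speed}. Insert $s\|v\|\le\frac12(s^2+\|v\|^2)$ and rearrange.
\end{proof}

The third estimate recovers $h_t$ from an orbit of the inexact map $\B$.

\begin{lemma}\label{lm:orbit}
If $\B$ tracks $T$ with constant $\kappa$ and $t\ge\max\{1,\kappa\}$ is an integer, then
\[
h_t(z)\le\frac{16}{t^2}\sum_{n=1}^t\|z-\B^nz\|\qquad\forall z\in\R^d .
\]
\end{lemma}
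\begin{proof}
Let $q=J_{tG}(z)$ and $v=Gq$. Since $z-q=tv$, we have $h_t(z)\le2\|v\|$. Put $e_i=z-\B^iz$, so that $e_0=0$. Inequality \eqref{eq:track} with $x=\B^{i-1}z$ and $y=q$ reads
\[
\|(t+1)v-e_i\|^2\le\|tv-e_{i-1}\|^2+\kappa\|v\|^2 .
\]
Expanding and using $2t+1-\kappa\ge t$, we obtain
\[
t\|v\|^2\le2t\ip{v}{e_i-e_{i-1}}+2\ip{v}{e_i}+\|e_{i-1}\|^2-\|e_i\|^2 .
\]
For $n\le t$, summing over $i=1,\dots,n$ gives
\[
nt\|v\|^2\le2t\|v\|\|e_n\|+2\|v\|\sum_{i=1}^t\|e_i\| .
\]
Summing over $n=1,\dots,t$ gives $\frac12t^3\|v\|^2\le4t\|v\|\sum_{n=1}^t\|e_n\|$. Hence $\|v\|\le8t^{-2}\sum_{n=1}^t\|e_n\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:scale}}

Write $\nu=\nu(t,N)$, and let $\E_k$ denote expectation conditional on $\tau_0,\dots,\tau_{k-1}$. Fix any $y^0\in\R^d$ and put $H=\|z^0-y^0\|/t+\|Gy^0\|$. It suffices to prove the bound with $H$ in place of $h_t(z^0)$ and then take the infimum over $y^0$.

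\paragraph{Step 1: a comparison sequence with small residual.}
Define
\[
\bar G:=\frac1{\Prob(\tau\le N)}\sum_{n\le N}\omega_nG_n,\qquad s(y):=\frac2{\omega_1}\Big\|\sum_{n\le N}\omega_nG_ny\Big\| .
\]
The map $\id-\bar G$ is a convex combination of the maps $T^n$, $0\le n\le N$, so it is nonexpansive. Comparing its values at $y$ and $y-\bar Gy$ gives $\|\bar G(y-\bar Gy)\|\le\|\bar Gy\|$. Since $s(y)$ is a constant multiple of $\|\bar Gy\|$, this and Lemma~\ref{lm:cancel} show that
\begin{equation}\label{eq:s}
s(y-\bar Gy)\le s(y),\qquad\|Gy\|\le s(y)\le2\mu\|Gy\| .
\end{equation}
Using the same periods as the algorithm, set
\[
\hat y^k:=y^k-\lambda_{\tau_k}G_{\tau_k}y^k,\qquad
y^{k+1}:=\begin{cases}y^k-\bar Gy^k&\text{if }\tau_k\le N,\\ J_{tG}(\hat y^k)&\text{if }\tau_k>N,\end{cases}
\]
and let $s_k:=s(y^k)$. If $\tau_k\le N$, then $s_{k+1}\le s_k$. If $\tau_k=n>N$, then Lemma~\ref{lm:jump} and \eqref{eq:s} give
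\begin{equation}\label{eq:long}
\|Gy^{k+1}\|^2\le4\Big(1+\frac{\lambda_nn}t\Big)s_k^2,\qquad s_{k+1}^2\le16\mu^2\Big(1+\frac{\lambda_nn}t\Big)s_k^2 .
\end{equation}
Thus $\E_k[s_{k+1}^2]\le(1+16\mu^2\nu)s_k^2$. By \eqref{eq:window} and $s_0\le2\mu H$,
\begin{equation}\label{eq:sk}
\E[s_k^2]\le4e\,\mu^2H^2\le11\mu^2H^2\qquad(0\le k\le K).
\end{equation}

\paragraph{Step 2: the distance to the comparison sequence.}
Put
\[
x^k:=z^k-y^k,\qquad g_n^k:=(z^k-\B^nz^k)-G_ny^k,\qquad Q_k:=\sum_{n\le N}\omega_n\|g_n^k\|^2 .
\]
These quantities and $s_k$ are determined by $\tau_0,\dots,\tau_{k-1}$. We have $x^k-g_n^k=\B^nz^k-T^ny^k$, and on the event $\tau_k=n$ we have $z^{k+1}-\hat y^k=x^k-\lambda_ng_n^k$. By \eqref{eq:trackn},
\begin{align}
\|x^k-\lambda_ng_n^k\|^2&=(1-\lambda_n)\|x^k\|^2+\lambda_n\|x^k-g_n^k\|^2-\lambda_n(1-\lambda_n)\|g_n^k\|^2\notag\\
&\le\|x^k\|^2+\kappa\lambda_nns_k^2-\lambda_n(1-\lambda_n)\|g_n^k\|^2 .\label{eq:coupled}
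\end{align}

Suppose first that $\tau_k=n\le N$. Then $x^{k+1}=x^k-\lambda_ng_n^k-\xi_n^k$, where $\xi_n^k:=\lambda_nG_ny^k-\bar Gy^k$. Expand the square and use \eqref{eq:coupled}, the bound $2\lambda_n\ip{g_n^k}{\xi_n^k}\le\frac12\lambda_n^2\|g_n^k\|^2+2\|\xi_n^k\|^2$, and $1-\frac32\lambda_n\ge\frac14$. This gives
\begin{equation}\label{eq:shortstep}
\|x^{k+1}\|^2\le\|x^k\|^2-2\ip{x^k}{\xi_n^k}+3\|\xi_n^k\|^2+\kappa\lambda_nns_k^2-\tfrac14\lambda_n\|g_n^k\|^2 .
\end{equation}
For fixed $y$, the vector $\bar Gy$ is the mean of $\lambda_\tau G_\tau y$ given $\tau\le N$. Therefore
\begin{equation}\label{eq:noise}
\sum_{n\le N}p_n\xi_n^k=0,\qquad\sum_{n\le N}p_n\|\xi_n^k\|^2\le\sum_{n\le N}p_n\lambda_n^2\|G_ny^k\|^2\le s_k^2\sum_{n\le N}p_n(\lambda_nn)^2 .
\end{equation}

Suppose next that $\tau_k=n>N$. Then $x^{k+1}=x^k-\lambda_ng_n^k+tGy^{k+1}$. By \eqref{eq:coupled} and \eqref{eq:long},
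\begin{equation}\label{eq:longstep}
\|x^{k+1}\|^2\le2\|x^k\|^2+2\kappa\lambda_nns_k^2+8t^2\Big(1+\frac{\lambda_nn}t\Big)s_k^2 .
\end{equation}

Average \eqref{eq:shortstep} and \eqref{eq:longstep} with the weights $p_n$. Using \eqref{eq:noise}, $\Prob(\tau>N)\le\nu$ and $\sum_np_n\lambda_nn\le\mu$, we find
\[
\E_k\|x^{k+1}\|^2\le(1+\nu)\|x^k\|^2+(2\kappa\mu+8t^2\nu)s_k^2-\tfrac14Q_k .
\]
Together with \eqref{eq:sk}, this shows by induction that $\|x^k\|^2$ and $Q_k$ are integrable for $k<K$. By \eqref{eq:window} we have $(1+\nu)^K\le e^{1/16}$ and $K(2\kappa\mu+8t^2\nu)\le\frac52t^2$. Taking expectations, unrolling the recursion, and using $\|x^0\|\le tH$ and \eqref{eq:sk}, we obtain
\begin{equation}\label{eq:Q}
\sum_{k=0}^{K-1}\E Q_k\le4e^{1/16}\Big(t^2H^2+\tfrac52t^2\cdot11\mu^2H^2\Big)\le128\mu^2t^2H^2 .
\end{equation}

\paragraph{Step 3: passing to the smaller scale.}
By the definition of $g_n^k$, we have $\|z^k-\B^nz^k\|\le ns_k+\|g_n^k\|$. Since $t'\le N$ and $(\omega_n)$ is nonincreasing, the Cauchy--Schwarz inequality gives
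\[
\sum_{n=1}^{t'}\|g_n^k\|\le\sqrt{t'Q_k/\omega_{t'}}=t'\sqrt{W(t')Q_k}.
\]
Lemma~\ref{lm:orbit} now yields $h_{t'}(z^k)\le16\big(s_k+\sqrt{W(t')Q_k}/t'\big)$, and so
\[
h_{t'}(z^k)^2\le2^9\Big(s_k^2+\frac{W(t')}{t'^2}Q_k\Big).
\]
Take expectations, average over $k\in I$, and apply \eqref{eq:sk} and \eqref{eq:Q}. \qed

\subsection{Proof of Theorem~\ref{thm:master}}

Choose $j_0\ge2$ such that \eqref{eq:scales}, $t_j\ge\kappa$ and $M_{j+1}\kappa\mu\le t_j^2$ hold for all $j\ge j_0$. We prove \eqref{eq:master} by induction on $j$, simultaneously for all starting points.

\paragraph{Base case.}
On the event $\tau_0=n$, put $\hat z=(1-\lambda_n)z^0+\lambda_nT^nz^0$ and $q=J_G(\hat z)$. By \eqref{eq:trackn}, $\|z^1-\hat z\|^2\le\kappa\lambda_nn\|Gz^0\|^2$. By Lemma~\ref{lm:jump}, $\|Gq\|^2\le(1+4\lambda_nn)\|Gz^0\|^2$. Since $G$ is $2$-Lipschitz and $\hat z-q=Gq$, we have $\|Gz^1\|\le2\|z^1-\hat z\|+3\|Gq\|$. It follows that
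\[
\E\|Gz^1\|^2\le C_1\|Gz^0\|^2,\qquad C_1:=18+(72+8\kappa)\mu .
\]
Iterating this bound and using \eqref{eq:h} gives \eqref{eq:master} for $j=j_0$, with $C_0:=4t_{j_0}^2C_1^{M_{j_0+1}}$.

\paragraph{Induction step.}
Let $j>j_0$ and $M_j\le K\le M_{j+1}$. Condition \eqref{eq:window} holds with $t=t_j$ and $N=N_j$. The set
\[
I:=\{K-r:\ r\in\mathbb Z,\ M_{j-1}<r\le M_j\}\subseteq\{0,\dots,K-1\}
\]
has at least $M_j/2\ge\frac12(t_j/t_{j-1})^2W(t_{j-1})$ elements. By Lemma~\ref{lm:scale} with $t'=t_{j-1}$, there is a deterministic $k\in I$ such that
\[
\E\big[h_{t_{j-1}}(z^k)^2\big]\le3\cdot2^{16}\mu^2h_{t_j}(z^0)^2\le\Lambda\,h_{t_j}(z^0)^2 .
\]
Conditionally on $\tau_0,\dots,\tau_{k-1}$, the sequence $(z^{k+i})_{i\ge0}$ is a run of \eqref{eq:RLA} started at $z^k$. As $M_{j-1}\le K-k\le M_j$, the induction hypothesis applies to it. Hence
\[
\E\|Gz^K\|^2\le C_0\Lambda^{j-1}\,\E\big[h_{t_{j-1}}(z^k)^2\big]\le C_0\Lambda^jh_{t_j}(z^0)^2 .\qed
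\]

\section{Proofs for Section~\ref{sec:base} (Tracking the resolvent)}

\begin{proof}[Proof of Lemma~\ref{lm:base}]
In both cases $\eta\le2\alpha$, so $T$ is nonexpansive. Write $\beta=\gamma L<1$ and $J=J_{\gamma S}$. Given $x,y\in\R^d$, put
\[
v=Vx,\qquad e=\gamma(Fu^m-Fu^{m-1}),\qquad r=Ry,\qquad\delta=v-r .
\]
Then $Gy=\eta r$, $v\in\gamma Su^m$, $r\in\gamma S(Jy)$ and $u^m-Jy=x-y-\delta+e$. Comonotonicity gives $\ip{\delta}{u^m-Jy}\ge(\alpha-1)\|\delta\|^2$, which is the same as $\ip{\delta}{x-y}\ge\alpha\|\delta\|^2-\ip{\delta}{e}$. Therefore
\begin{equation}\label{eq:basecommon}
\|\B x-Ty\|^2=\|x-y-\eta\delta\|^2\le\|x-y\|^2-\eta(2\alpha-\eta)\|\delta\|^2+2\eta\ip{\delta}{e}.
\end{equation}

(i) The points $u^i$ are the iterates of a $\beta$-contraction with fixed point $Jx$. Thus $\|u^i-Jx\|\le\beta^i\|Rx\|$ and
\[
\|e\|\le\beta\|u^m-u^{m-1}\|\le\beta^m\|u^1-x\|\le2\beta^m\|Rx\| .
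\]
Since $v-Rx=Jx-u^m+e$, we get $\|v-Rx\|\le3\beta^m\|Rx\|\le\frac3{11}\|Rx\|$. Hence $\frac8{11}\|Rx\|\le\|v\|\le2\|Rx\|$, and
\[
\|e\|\le\frac{2\alpha}{11}\cdot\frac{11}8\|v\|\le\frac\alpha4(\|\delta\|+\|r\|).
\]
For $\eta=\alpha$, the last two terms of \eqref{eq:basecommon} add up to at most
\[
\frac{\alpha^2}2\big(\|\delta\|\|r\|-\|\delta\|^2\big)\le\frac{\alpha^2}8\|r\|^2=\frac18\|Gy\|^2 .
\]

(ii) For $m=1$ we have $\|e\|\le\beta\|x-u^1\|=\beta\|\delta-e+r\|$. So
\begin{align*}
2\ip{\delta}{e}&=\|\delta\|^2+\|e\|^2-\|\delta-e\|^2\\
&\le\|\delta\|^2+\beta^2(\|\delta-e\|+\|r\|)^2-\|\delta-e\|^2\le\|\delta\|^2+\frac{\beta^2}{1-\beta^2}\|r\|^2,
\end{align*}
where the last step maximizes over the value of $\|\delta-e\|$. Since $\eta\le2\alpha-1$, the last two terms of \eqref{eq:basecommon} add up to at most $\frac{\eta\beta^2}{1-\beta^2}\|r\|^2=\kappa\|Gy\|^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:main} (Accelerated last iterate)}

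\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lm:base}(i), $\B$ tracks $T=\id-\alpha R$ with $\kappa=1/8$, and $\fix T=\zer S$. We verify the hypotheses of Theorem~\ref{thm:master}. All implied constants below are absolute.

\emph{The distribution.} Since $Z\ge1$,
\[
\E\tau\le\sum_{n\ge1}\frac{e^{-\ell(n)}}n\le1+\int_0^\infty e^{-u^{2/3}}\,du=1+\frac{3\sqrt\pi}4<3 .
\]
This proves the claim about the cost. The sequence $\omega_n=e^{-2\ell(n)}/(2Zn^2)$ is decreasing and $\mu=\sum_ne^{-2\ell(n)}/n<3$, so Assumption~\ref{ass:law} holds. Moreover $W(t)=2Zte^{2\ell(t)}$.

\emph{The disturbance.} For $t\ge3$ let $N=N(t):=\lceil te^{\ell(t)}\rceil$ and $\Delta:=\ell(N)-\ell(t)$. With $x=\log t\ge1$, the mean value theorem gives
\begin{equation}\label{eq:Delta}
\Delta\ge(x+x^{2/3})^{2/3}-x^{2/3}\ge\tfrac23x^{2/3}(2x)^{-1/3}\ge\tfrac12(\log t)^{1/3}.
\end{equation}
We bound the three parts of $\nu(t,N)$ in turn. For $n\le N$, subadditivity of $u\mapsto u^{2/3}$ and the inequality $3u^{2/3}\le u/2+16$ give $3\ell(N)-3\ell(n)\le\frac12\log(N/n)+16$. Hence
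\[
\sum_{n\le N}p_n\Big(\frac{\lambda_nn}t\Big)^2\le\frac{e^{16-3\ell(N)}}{t^2}\sum_{n\le N}\sqrt{\frac Nn}
=\bigO\Big(\frac{Ne^{-3\ell(N)}}{t^2}\Big)=\bigO\Big(\frac{e^{-3\Delta}}{W(t)}\Big).
\]
Next,
\[
\sum_{n>N}p_n\le\frac{e^{-\ell(N)}}N=\bigO\Big(\frac{e^{-\Delta}}{W(t)}\Big).
\]
Finally, $\sqrt{\ell(N)}=\bigO((\log t)^{1/3})=\bigO(\Delta)$ by \eqref{eq:Delta}, and so
\[
\sum_{n>N}p_n\frac{\lambda_nn}t\le\frac1t\int_{\log N}^\infty e^{-2u^{2/3}}du=\frac3{2t}\int_{\ell(N)}^\infty\sqrt r\,e^{-2r}\,dr
=\bigO\Big(\frac{\Delta e^{-2\Delta}}{W(t)}\Big).
\]
Adding the three bounds gives
\begin{equation}\label{eq:ratio}
W(t)\,\nu(t,N(t))=\bigO(e^{-\Delta})=\bigO\big(e^{-\frac12(\log t)^{1/3}}\big).
\end{equation}

\emph{The scales.} Take $t_j=\lceil\exp(j^{3/2}/27)\rceil$ and $N_j=\lceil t_je^{\ell(t_j)}\rceil$. Then
\[
\log(t_{j+1}/t_j)=\sqrt j/18+o(1),\qquad(\log t_j)^{1/3}\ge\sqrt j/3,\qquad\ell(t_j)=\bigO(j).
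\]
Thus $M_{j+1}=(1+o(1))\,e^{\sqrt j/9}\,W(t_j)=t_je^{\bigO(j)}$, which implies $M_{j+1}/t_j^2\to0$. Since $W(t)/t$ is nondecreasing, we also have $M_{j+1}/M_j\ge(1+o(1))\,t_j/t_{j-1}\to\infty$. By \eqref{eq:ratio},
\[
M_{j+1}\,\nu(t_j,N_j)=\bigO\big(e^{\sqrt j/9-\sqrt j/6}\big)\to0 .
\]
So Theorem~\ref{thm:master} applies, and $j_0$, $C_0$ and $\Lambda$ are absolute constants.

\emph{Conclusion.} Let $D=\|z^0-z^\star\|$. For $K\ge M_{j_0}$, choose $j\ge j_0$ with $M_j\le K\le M_{j+1}$. From $K\ge M_j\ge t_{j-1}$ we get $j\le1+9\ell(K)$. From $K\le M_{j+1}$ we get $1/t_j\le e^{\bigO(j)}/K$. By \eqref{eq:master} and \eqref{eq:h},
\[
\alpha^2\,\E\|Rz^K\|^2=\E\|Gz^K\|^2\le\frac{C_0\Lambda^jD^2}{t_j^2}\le\frac{e^{\bigO(1+\ell(K))}D^2}{K^2}.
\]
For $K<M_{j_0}$, inequality \eqref{eq:fejer} gives $\|Gz^K\|\le2D$, so the bound holds after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
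Let $K_0$ be the least positive integer such that $C(\chi/\alpha)^2e^{C\ell(K_0)}K_0^{-2}\le\frac12$. Since $\ell(K)=o(\log K)$, we have $K_0=(\chi/\alpha)^{1+o(1)}$. Put $D_k=\dist(z^k,\zer S)$. By \eqref{eq:fejer}, the sequence $(D_k)$ is nonincreasing and the error bound applies at every iterate. Theorem~\ref{thm:main}, applied to the run started at $z^k$ and a solution nearest to $z^k$, gives
\[
\E_k[D_{k+K_0}^2]\le\chi^2\,\E_k\|Rz^{k+K_0}\|^2\le\tfrac12D_k^2 .
\]
Use this for $k=0,K_0,2K_0,\dots$, and use monotonicity of $(D_k)$ for the remaining iterations.
\end{proof}

\section{Proofs for Section~\ref{sec:lookahead} (Constant weights and lower bounds)}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We may assume $\varepsilon<1$. Write $p_n=n^{-1-a}/Z_a$, where $Z_a\ge1$. Assumption~\ref{ass:law} holds with $\mu=\sum_nn^{-a}\le a/(a-1)$, and $\E\tau\le\mu$. In particular $\Lambda$ depends only on $a$, and not on $\lambda$. We have $W(t)=Z_at^a/\lambda$. For $N=t/\lambda$,
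\[
\nu(t,N)\le\frac1{N^2}\sum_{n\le N}n^{1-a}+\frac2N\sum_{n>N}n^{-a}\le c_a\Big(\frac\lambda t\Big)^a,\qquad c_a:=\frac1{2-a}+\frac{2a}{a-1}.
\]
Choose an integer $b\ge2$ with $b^\varepsilon\ge\Lambda$, and take $t_j=b^j$ and $N_j=t_j/\lambda$. Then $M_{j+1}=\lceil b^2Z_at_j^a/\lambda\rceil$. Since $1<a<2$, we have $M_{j+1}/M_j\to b^a>2$ and $M_{j+1}/t_j^2\to0$. Furthermore
\[
M_{j+1}\,\nu(t_j,N_j)\le2b^2Z_ac_a\lambda^{a-1}.
\]
The right-hand side is at most $1/(16\mu^2)$ whenever
\[
\lambda\le\bar\lambda:=\min\Big\{\tfrac12,\ (32\mu^2b^2Z_ac_a)^{-1/(a-1)}\Big\}.
\]
Theorem~\ref{thm:master} therefore applies with $G=\eta R$. For $j\ge j_0$ and $M_j\le K\le M_{j+1}$, it gives together with \eqref{eq:h}
\[
\eta^2\,\E\|Rz^K\|^2\le C_0\,t_j^{-(2-\varepsilon)}\|z^0-z^\star\|^2\le C_0\Big(\frac{2b^2Z_a}{\lambda K}\Big)^{(2-\varepsilon)/a}\|z^0-z^\star\|^2 .
\]
Since $(2-\varepsilon)/a\ge2/a-\varepsilon$, this proves the claim for $K\ge M_{j_0}$. Smaller $K$ are covered by $\|Gz^K\|\le2\|z^0-z^\star\|$ after enlarging $C$.
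\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify $\R^2$ with $\mathbb C$ and put $\vartheta=\gamma\theta\in(0,\gamma L]$. Then $\gamma F$ is multiplication by $\mathrm i\vartheta$, and
\[
|Rz|^2=\frac{\vartheta^2}{1+\vartheta^2}|z|^2\ge\frac{\vartheta^2}2|z|^2 .
\]
The map $\B$ is multiplication by $\zeta=1-\mathrm i\eta\vartheta\sum_{l=0}^m(-\mathrm i\vartheta)^l$. Inequality \eqref{eq:track} with $y=0$ gives $|\zeta|\le1$. Also, $\zeta$ is a polynomial in $\vartheta$ that equals $1$ at $\vartheta=0$, and $|\zeta|^2$ is an even polynomial. Hence there is $c\ge1$, independent of $\vartheta$, with $|1-\zeta|^2\le c\vartheta^2$ and $1-|\zeta|^2\le c\vartheta^2$. For $\lambda\in[0,1]$ and $n\ge1$ it follows that
\begin{align*}
1-|1-\lambda+\lambda\zeta^n|^2&=\lambda(1-|\zeta|^{2n})+\lambda(1-\lambda)|1-\zeta^n|^2\\
&\le\min\{1,cn\vartheta^2\}+\tfrac14\min\{4,cn^2\vartheta^2\}\le2c\min\{1,n^2\vartheta^2\}.
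\end{align*}
Put $\psi(\vartheta):=\E\min\{1,\tau^2\vartheta^2\}$. By independence of the periods, whenever $2c\psi(\vartheta)\le1$,
\begin{equation}\label{eq:lower}
\mathcal E_K\ge\tfrac12\vartheta^2\big(1-2c\psi(\vartheta)\big)^K .
\end{equation}
Each of the following choices of $\vartheta$ is admissible in \eqref{eq:lower} for large $K$.

(i) We have $\psi(\vartheta)\le\vartheta^2\E\tau^2$. Take $\vartheta=K^{-1/2}$.

(ii) We have $\psi(\vartheta)=\int_0^1\Prob(\tau>\sqrt u/\vartheta)\,du=\bigO(\vartheta^a)$, because $a<2$. Take $\vartheta=K^{-1/a}$.

(iii) The quantity $\min\{1,\tau^2\vartheta^2\}/\vartheta$ is at most $\tau$ and tends to $0$ as $\vartheta\to0$. Dominated convergence gives $\psi(\vartheta)=o(\vartheta)$. For any fixed $r>0$, the choice $\vartheta=r/K$ then yields $\liminf_KK^2\mathcal E_K\ge r^2/2$. Since $r$ is arbitrary, $K^2\mathcal E_K\to\infty$.
\end{proof}

\end{document}
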